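# A Constant Number of Tips Suffices: Dirichlet Features Identify Almost All Unrooted Binary Phylogenetic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks for phylogenetic inference often start from node features that minimize the Dirichlet energy. On a tree, the unordered set of these features is known to determine the topology. We show that this remains true for almost all reticulate histories, even when the tips are a vanishing fraction of the nodes. There is an absolute constant $N_0$ such that a uniformly random unrooted binary network with $N\ge N_0$ tips and $n$ numbered interior nodes is identified by its features with probability tending to one as $n\to\infty$, uniformly in $N$. Such a network can be decoded in polynomial time from features of inverse polynomial accuracy. With random scalar tip features, one number of $O(\log n)$ bits per node is enough, which is optimal up to a constant factor. We also prove identifiability for every unrooted binary orchard network, and give two networks with five reticulations whose features coincide.

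## 1 Introduction

Evolutionary histories are usually modeled as trees. When lineages hybridize or exchange genes, the history contains cycles and is modeled as a *phylogenetic network*. Most inference methods handle only narrow classes of networks (Solís-Lemus, 2026), and learning-based methods need a numerical representation that is faithful well beyond those classes.

For trees, Zhang (2023) proposed such a representation, building on label and feature propagation (Zhu & Ghahramani, 2002; Rossi et al., 2021). Each of the $N$ tips receives a one hot vector, and the interior nodes receive the vectors that minimize the Dirichlet energy. Zhang proved that the resulting set of points determines the tree. These features have since been used in generative models of trees (Xie & Zhang, 2023; Baron et al., 2026).

The proof for trees removes two sibling tips at a time, keeping the features on the boundary linearly independent. In a general network this procedure soon stops. A network with a fixed number of tips can have arbitrarily many interior nodes, all mapped into one simplex of fixed dimension. Other tip-based encodings also come with restrictions. Path counts are known to be complete within particular classes of rooted networks (Cardona et al., 2009; Bai et al., 2021), and distances between tips within classes of low level (van Iersel et al., 2020).

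In this paper, we prove that Dirichlet features are lossless for almost every unrooted binary network with at least $N_0$ tips, where $N_0$ is an absolute constant. No relation between the number of tips and the number of reticulations is required. The feature of an interior node is the mean of the features of its three neighbors. We show that, with high probability, no other triple has a mean within $n^{-10}/3$ of it, so the edges can be read directly from the features. We complement this with a deterministic theorem for orchard networks and an example showing that "almost every" cannot be replaced by "every". The constant $N_0$ in our proof is large, and random networks with fewer tips are not covered.

## 2 Background

**Notation** A *network* $G=(V,E)$ is a connected simple graph with $N\ge2$ labeled tips of degree one and $n$ interior nodes of degree three. Its number of reticulations is $(n-N+2)/2$, so $N\le n+2$. We write $\mathcal N(u)$ for the neighbors of a node $u$, $\mathcal N(A)$ for the union of these sets over $u\in A$, and $p_i$ for the neighbor of tip $i$. The indicator of $v$ is $\delta_v$. The Laplacian is
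$$(Lf)(u)=\sum_{v\in\mathcal N(u)}\big(f(u)-f(v)\big),$$
with a subscript when several graphs are present.

**Dirichlet features** Give tip $i$ the one hot vector $x_i\in\mathbb R^N$. The energy $\sum_{uv\in E}\|x_u-x_v\|_2^2$ has a unique minimizer over the interior features, characterized by
$$3x_u=\sum_{v\in\mathcal N(u)}x_v\qquad\text{for every interior node }u.\tag{1}$$
By the maximum principle, each interior feature is a probability vector with positive entries. If $L\psi=0$ at all interior nodes, then $\psi(v)=\sum_i\psi(i)\,x_v[i]$ for all $v$. The features *identify* $G$ if every network on the same tips with the same multiset of interior features is isomorphic to $G$ by a map fixing the tips.

**Orchard networks** Consider two reductions at a pair of tips $i,j$. If $p_i=p_j$, delete $i$ and $j$. If $p_ip_j$ is an edge on a cycle, delete $i$, $j$ and that edge. In both cases $p_i$ and $p_j$ become tips. A network is an *orchard* if some sequence of reductions turns it into a single edge (Erdős et al., 2019; Dempsey et al., 2024). Orchards include all trees and can have arbitrarily many reticulations.

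**Random networks** For $N\le n+2$ with $N\equiv n\pmod 2$, let $\mathcal G(N,n)$ be the uniform distribution on networks with $N$ labeled tips and $n$ numbered interior nodes. The numbers are not given to the decoder. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in $N$. In arguments about random networks, $n$ is sufficiently large. We use two published facts.

- **(F1)** There is $\gamma_0>0$ such that a uniformly random simple cubic graph has second smallest Laplacian eigenvalue at least $\gamma_0$ with probability tending to one. This follows from Bollobás (1988) and the Cheeger inequality.
- **(F2)** If $Y_1,\dots,Y_K$ are i.i.d. and $\sup_\mu\mathbb P(|Y_1-\mu|\le t)\le1-c$, then $\sup_\mu\mathbb P(|\sum_jY_j-\mu|\le t)\le C/\sqrt{cK}$ for an absolute constant $C$ (Rogozin, 1961).

## 3 Proposed Method

We first give a decoding algorithm. We then study which networks the features identify, and finally reduce the feature dimension to one. All proofs are in Appendix A.

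### 3.1 Decoding the Interior Node Embedding

A *test* is a vector $r=3\delta_u-\delta_a-\delta_b-\delta_c$, where $u$ is interior and $u,a,b,c$ are distinct. It is *true* if $\mathcal N(u)=\{a,b,c\}$ and *false* otherwise. Its *residual* is
$$R(r)=\sum_v r(v)\,x_v=3x_u-x_a-x_b-x_c .$$
True tests have residual zero by (1). We say that $G$ has *margin* $\rho$ if $\|R(r)\|_1>\rho$ for every false test.

**Algorithm 1: Decoding a network from its features**

1. **Input:** the tip features, approximate interior features in any order, and $\rho>0$.
2. For each interior point $u$, find three other points $a,b,c$ whose computed residual has $\ell_1$ norm at most $\rho/2$.
3. **Return** the graph that joins each $u$ to its triple.

If $G$ has margin $\rho$ and each feature has $\ell_1$ error at most $\rho/12$, exactly the true tests pass. The algorithm then returns $G$ in $O(Nn^4)$ arithmetic operations. Having a margin also implies that the features identify $G$, since the neighbor triples of any competing network have residual zero.

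### 3.2 Network Topology Representation Power

#### 3.2.1 Individual Networks

For orchards, the maximum principle can recover the edges one reduction at a time.

**Theorem 1.** *The Dirichlet features identify every orchard network. The competing network need not be an orchard.*

Some restriction on the network is necessary.

**Proposition 1.** *For every $N\ge2$ there are two nonisomorphic networks with $N$ tips and five reticulations that have the same multiset of interior features.*

#### 3.2.2 Almost All Networks

For random networks we treat a test $r$ as an electric charge and study its potential, a solution of $Lg=r$. The residual is small only if the potential is nearly the same at all tips. The first three lemmas will show that the potential of a false test varies across a positive fraction of the network.

**Lemma 1.** *Let $G$ be uniform among connected simple graphs with $n$ prescribed nodes of degree three and $N\ge0$ of degree one. Every set $F$ of at most $5n/4$ node pairs satisfies $\mathbb P(F\subseteq E)\le(45/n)^{|F|}$. There is an absolute $\eta\in(0,1/10)$ such that, with high probability, every set $W$ of at most $10\eta n$ nodes spans at most $1.002|W|$ edges.*

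Call a graph *sparse* if this edge bound holds for all $|W|\le5\eta n$. The factor of two lets us apply Lemma 1 to auxiliary graphs with $(1-o(1))n$ interior nodes. In the next two lemmas, graphs are connected and simple, with degrees one and three and more than 100 nodes.

**Lemma 2.** *Let $r$ be a test and $A$ a set of at most 100 nodes. There is an absolute $c_0>0$ such that the following hold.*

*(i) Either $\|r-Lf\|_\infty\ge c_0$ for all $f$ supported on $A$, or $r=Lf$ for some such $f$. In the second case, all nonzero entries of $f$ have absolute value at least $c_0$.*

*(ii) If the graph is sparse, $A$ contains no tip, and $r=Lf$ with $f$ supported on $A$, then $r$ is true.*

For a function $f$, put $A(s)=\{v:|f(v)|>s\}$. A *defect at level $s$* is a node of $A(s)\cup\mathcal N(A(s))$ that is a tip or has $Lf\ne0$.

**Lemma 3 (Spreading).** *Let $f$ be a function on a sparse graph, and suppose $|A(t)|\ge a$, where $t>0$ and $1\le a\le n$. Put $t'=t(a/n)^{15/2}$. Suppose that for each $s\in[t',t]$ with $|A(s)|\le\eta n$ there are at most $|A(s)|/10$ defects at level $s$. Then $|A(t')|>\eta n$.*

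We then attach tips at random places and show that they are unlikely to see equal potentials. Attaching a tip changes the potential, and the change can be large if the tip lands where the potential is unusually large. The next lemma lets us reveal such tips first. Here $\omega_S=(\omega_i)_{i\in S}$.

**Lemma 4 (Exposure).** *Let $\omega_1,\dots,\omega_k$ be independent, and let $S_0\subseteq[k]$ have size at most four. For $S_0\subseteq S\subseteq[k]$ and $i\notin S$, let $D_{S,i}$ be an event determined by $\omega_{S\cup\{i\}}$, and let $B_S$ be an event. Suppose that*
$$\mathbb P(D_{S,i}\mid\omega_S)\le\alpha,\qquad \mathbb P(B_S\mid\omega_S)\le\beta^{k-|S|-1},\qquad 0<2k\alpha\le\beta\le1.$$
*If an event $\mathcal B$ satisfies $\mathcal B\subseteq B_S\cup\bigcup_{i\notin S}D_{S,i}$ for every such $S$, then $\mathbb P(\mathcal B)\le2\beta^{k-5}$.*

**Theorem 2 (Identifiability).** *There is an absolute constant $N_0$ such that, uniformly over $N\ge N_0$, a network drawn from $\mathcal G(N,n)$ has margin $n^{-10}$ with probability $1-o(1)$. On this event its features identify it, and Algorithm 1 recovers it from features with $\ell_1$ errors at most $n^{-10}/12$.*

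For fixed $N\ge N_0$, the proof also shows that the network is an expander with high probability, so its diameter is $O(\log n)$. The vectors of graph distances to the tips then take only $(\log n)^{O(1)}$ values and cannot even distinguish the nodes. Dirichlet features of the same dimension recover every edge.

### 3.3 Scalar Features

**Corollary 1.** *Draw $G$ from $\mathcal G(N,n)$ with $N\ge N_0$. Give the tips independent uniform features in $[0,1]$ and minimize the Dirichlet energy. With high probability, $G$ can be recovered in polynomial time from the tip values and the unordered interior values, each rounded to $16\log_2n+O(1)$ bits. Conversely, any fixed length code from which $G$ can be recovered up to isomorphism with probability at least $1/2$ needs $(1/4-o(1))\,n\log_2n$ bits.*

## 4 Conclusion

Dirichlet features are lossless for all unrooted binary orchards and for almost all unrooted binary networks with at least $N_0$ tips. On these networks, any function of the topology is a function of the unordered features alone. Our results concern representation with unit edge weights, and we make no claim about the training or empirical performance of models built on it. It remains open whether Theorem 2 holds with two or three tips, possibly with a smaller margin.

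## A Proofs for Lemmas, Corollaries, and Theorems

### Proof for Theorem 1

We allow any linearly independent tip features, and write $x_v[i]$ for the coefficient of $x_i$ in $x_v$. After a reduction, the remaining features still satisfy (1), so they are the Dirichlet features of the reduced network.

*The new tip features are independent.* If $p_i=p_j$, this holds because $x_{p_i}[i]>0$. Otherwise $x_i=3x_{p_i}-x_{p_j}-x_a$, where $a$ is the third neighbor of $p_i$. Thus $x_i$, and likewise $x_j$, lies in the span of the new tip features. Their number is unchanged, so they are independent.

*All features of an orchard are distinct.* This follows by induction, since a tip feature differs from the other tip features and from every strictly positive combination of them.

*Over the interior nodes, $x_v[i]$ is maximal only at $p_i$.* The maximum principle in $G-i$ gives $x_v[i]\le x_{p_i}[i]$. Equality at another interior node would spread through its component of $G-p_i$, which would therefore contain no tip. All features in that component would equal $x_{p_i}$, contradicting distinctness.

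Let $G'$ be any simple graph on the same nodes, with the same degrees, in which the features satisfy (1). We prove $G'=G$ by induction on the number of reductions. The single edge is immediate. Otherwise, (1) in $G'$ gives $p_i$ a neighbor whose $i$-th coordinate is at least $x_{p_i}[i]$. The only candidate is $i$. Thus $G'$ has the same pendant edges as $G$, and a reduction of the first kind applies to both graphs.

Consider a reduction of the second kind. The reduced network is not a single edge, because $G$ is simple. Hence the third neighbor $a$ of $p_i$ is interior in it. Let $\psi$ be the coordinate of $x_{p_i}$ in the basis of new tip features. Over the interior of the reduced network, $\psi$ has a positive maximum attained only at $a$. By (1), $a$ has a neighbor in $G'$ where $\psi\ge\psi(a)$. It is not $i$ or $j$, whose neighbors are known, so it is $p_i$. Equation (1) at $p_i$ now shows that its remaining neighbor in $G'$ has feature $x_{p_j}$, and hence is $p_j$. The reduction applies to both graphs, which completes the induction. ∎

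### Proof for Proposition 1

Take a tree with $N$ tips and replace an edge $ww'$ as follows. Add nodes $s,t,a_1,a_2,d_1,d_2,b_1,\dots,b_4$. Join $s$ to $w,a_1,a_2$, and $t$ to $w',d_1,d_2$. Join each of $a_1,d_1$ to $b_1,b_2$, and each of $a_2,d_2$ to $b_3,b_4$.

By symmetry, the energy minimizer on this graph gives the four nodes $b_m$ the same feature. Adding edges between them therefore leaves the minimizer unchanged. Adding $\{b_1b_2,b_3b_4\}$ gives a network with a triangle, and adding $\{b_1b_3,b_2b_4\}$ gives one without. Both have five reticulations. ∎

### Proof for Lemma 1

Let $|F|\le5n/4$ and $ab\notin F$, and take a graph containing $F\cup\{ab\}$. It has at least $3n/2-5n/4-18\ge n/5$ edges $cd\notin F$ with both ends at distance at least two from $\{a,b\}$. Replacing $ab,cd$ by $ac,bd$ or by $ad,bc$ preserves degrees and simplicity.

At least one replacement preserves connectivity. Deleting $ab,cd$ leaves at most three components. If there are two, some edge of the cycle $a,c,b,d$ joins them. If there are three, we may assume by symmetry that $b,c$ share a component, and $ac,bd$ reconnect the graph.

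Each resulting graph contains $F$ and arises in at most nine ways, by choosing a neighbor of $a$ and a neighbor of $b$. Hence $\mathbb P(ab\in E\mid F\subseteq E)\le45/n$, and the first claim follows by iteration.

For $w\le10\eta n$ put $j=\lfloor1.002w\rfloor+1$. The expected number of $w$-sets spanning at least $j$ edges is at most
$$\binom{2n+2}{w}\binom{\binom w2}{j}\Big(\frac{45}{n}\Big)^j\le C^w\Big(\frac wn\Big)^{\max(1,\,w/500)}$$
for an absolute $C$. For small enough $\eta$, this is at most $2^{-w}$. It also tends to zero for each fixed $w$, so the sum over $w$ tends to zero. ∎

### Proof for Lemma 2

(i) Only the rows in $A\cup\mathcal N(A)\cup\operatorname{supp}r$ matter. The system $Lf=r$ thus has bounded size and bounded integer entries, and there are finitely many such systems. Each has at most one solution, because the graph is connected and $A\ne V$. Take $c_0$ below all the positive distances and nonzero absolute solution entries that occur.

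(ii) The support of $f$ and its neighbors contain at most 400 nodes. By sparsity, no subset of them spans more edges than it has nodes.

Let $P=\{f>0\}$. The sum of $Lf$ over a component of $P$ is positive, so that component contains $u$. Thus $P$ is empty, or is connected and contains $u$. Let $P^+$ consist of $u$, $P$, and the zeros of $f$ adjacent to $P$. This set is connected.

Suppose $Q$ is a component of $\{f<0\}$. It consists of degree three nodes and has at most one cycle, so at least three edges leave it. The outer end $z$ of each lies in $P^+$: if $f(z)=0$ and $z$ has no positive neighbor, then $(Lf)(z)>0$, so $z=u$. This also shows $u\notin Q$ when $P$ is empty. Hence $Q$ and $P^+$ are disjoint connected sets joined by at least three edges. Their union spans more edges than nodes, a contradiction.

Therefore $f\ge0$. Each node of $U=\mathcal N(P)\setminus P$ has $Lf<0$. So $U\subseteq\{a,b,c\}$, and the values of $f$ at the neighbors of a node of $U$ sum to one. If $P$ spans $m\le|P|$ edges, counting the edges that meet $P$ gives $3|P|-m\le|P|+|U|$. There are three possibilities.

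- If $|P|=3$, then $P$ is a triangle with three distinct outer neighbors. Thus $f=1$ on $P$ and $(Lf)(u)=1$, a contradiction.
- If $|P|=2$, its nodes have one common neighbor and one private neighbor each. The private neighbors force $f=1$ on $P$, contradicting the equation at the common neighbor.
- If $P=\{u\}$, then $\mathcal N(u)=\{a,b,c\}$, as claimed. ∎

### Proof for Lemma 3

Let $s\in[t',t]$ and $m=|A(s)|\le\eta n$. We claim $|A(s/5)|\ge5m/4$. Suppose not, and put $W=A(s/5)\cup\mathcal N(A(s))$, so $|W|\le5m$.

Consider a node $v\in W\setminus A(s/5)$ that is not a defect. It has a neighbor with $|f|>s$, while $|3f(v)|\le3s/5$. Since $(Lf)(v)=0$, another neighbor has $|f|>s/5$. Thus $v$ has degree at least two in $W$. Nodes of $A(s)$ that are not defects have degree three in $W$, and defects have degree at least one. Fewer than $m/4$ nodes lie in $A(s/5)\setminus A(s)$. Consequently
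$$\sum_{v\in W}(\deg_Wv-2)\ge m-2\cdot\frac m{10}-2\cdot\frac m4=0.3m.$$
So $W$ spans at least $|W|+0.15m>1.002|W|$ edges, contradicting sparsity.

If $a>\eta n$, the lemma is immediate. Otherwise let $j$ be least with $(5/4)^ja>\eta n$. Then $(5/4)^j\le n/a$, and $5<(5/4)^{15/2}$ gives $5^{-j}t\ge t'$. At most $j$ applications of the claim finish the proof. ∎

### Proof for Lemma 4

On $\mathcal B$, start from $S=S_0$ and repeatedly add an index $i$ for which $D_{S,i}$ occurs. The process stops at a set $S$ for which $B_S$ occurs. Fix a sequence of $j$ added indices. Reveal $\omega_{S_0}$, then the variables in this sequence, then the rest. The required events all occur with probability at most $\alpha^j\beta^{k-5-j}$. There are at most $k^j$ sequences, so
$$\mathbb P(\mathcal B)\le\beta^{k-5}\sum_{j\ge0}(k\alpha/\beta)^j\le2\beta^{k-5}.\qquad∎$$

### Proof for Theorem 2

Put $\rho=n^{-10}$. In each of two cases we generate $G$, up to total variation error $o(1)$, by attaching $k$ pieces to a base graph. The attachment edges $\omega_1,\dots,\omega_k$ of the pieces are independent. The nodes of a piece have names that do not depend on where it is attached, so we may fix a test $r$ in advance. There are $O(n^4)$ tests.

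Let $S_0$ be the set of at most four pieces that meet $\operatorname{supp}r$. Let $\Gamma_S$ be the graph with only the pieces in $S$ attached. For $S\supseteq S_0$ we will define a node set $O_S$ determined by $\omega_S$. The event $D_{S,i}$ is that an attachment edge of piece $i$ has an endpoint in $O_S$.

We will also specify a *good event* of probability $1-o(1)$ that does not depend on $r$. Let $\mathcal B$ be the event that the good event holds, $r$ is false in $G$, and $\|R(r)\|_1\le\rho$. It suffices to show $\mathbb P(\mathcal B)=o(n^{-4})$.

#### Case 1: $N>n^{1/4}$

*Construction.* Put $k=\lceil\ln^2n\rceil$ and draw the base from $\mathcal G(N-k,n-k)$. For $i\in[k]$, choose a uniform base edge $\omega_i=u_iv_i$, subdivide it by a node $p_i$, and attach tip $i$ to $p_i$. The chosen edges are distinct with high probability. Conditional on this, and after random renumbering of the interior nodes, the result is uniform on the networks that can be obtained in this way.

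These networks have probability $1-o(1)$ under $\mathcal G(N,n)$. Indeed, it suffices that $p_1,\dots,p_k$ be distinct, pairwise nonadjacent, and on no cycle of length at most four. Lemma 1 bounds the expected number of such cycles by a constant, and each tip has boundedly many tips within distance three. By symmetry of the tip labels, the failure probability is $O(k^2/N)$.

In $G$, put $\lambda_i=1-x_{p_i}[i]$. This is the effective conductance between $i$ and the other tips, so $\lambda_i\ge1/(n+1)$. Conservation of current gives $\lambda_i=\sum_{j\ne i}x_{p_j}[i]$. By symmetry and Markov's inequality, with high probability
$$x_{p_j}[i]\le n^{-1/8}\lambda_i\qquad\text{for all distinct }i,j\in[k].\tag{2}$$

The good event is that the base is sparse, the chosen edges are distinct, and (2) holds. Subdividing edges and adding tips preserve sparsity. Fix a sparse base. If the edges in $\omega_S$ are not distinct, put $O_S=B_S=\emptyset$. Otherwise write $\Gamma=\Gamma_S$.

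*Local tests.* Suppose $r=L_\Gamma f$ with $f$ supported on at most 100 interior nodes. Put $O_S=\operatorname{supp}f$ and $B_S=\emptyset$. If no $D_{S,i}$ occurs, extending $f$ by zero gives $r=L_Gf$. Then $r$ is true by Lemma 2(ii), so $\mathcal B$ fails.

*The potential.* Otherwise, let $g$ vanish at the tips of $\Gamma$ and satisfy $L_\Gamma g=r$ at its interior nodes. The vector $e=r-L_\Gamma g$ is supported on tips. With level sets taken for $g$, let $t\ge0$ be least with $|A(t)|\le n/k^2$. Put
$$O_S=A(t),\qquad t_*=t/(2k^{15}).$$
Call a base edge *large* if $g>t_*$ at both ends or $g<-t_*$ at both ends. Let $B_S$ be the event that no $\omega_i$ with $i\notin S$ is large and that
$$\|e\|_1\le\rho+4kt.\tag{3}$$

*The inclusion required by Lemma 4.* Assume that $\mathcal B$ occurs and no $D_{S,i}$ occurs. Pair $r=L_\Gamma g+e$ with the features of $G$. By (1) and the symmetry of $L_\Gamma$,
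$$R(r)=\sum_{m\text{ tip of }\Gamma}e(m)x_m+\sum_{j\in[k]\setminus S}\Big(g(u_j)(x_{p_j}-x_{v_j})+g(v_j)(x_{p_j}-x_{u_j})\Big).\tag{4}$$
All the values of $g$ here have magnitude at most $t$, so (3) follows.

Take coordinate $i\in[k]\setminus S$ in (4). The first sum vanishes. Since $0\le x_{u_j}[i],x_{v_j}[i]\le3x_{p_j}[i]$, inequality (2) bounds the terms with $j\ne i$ by $4ktn^{-1/8}\lambda_i$ in total. In the term $j=i$, the two coefficients are nonnegative by the maximum principle, and they sum to $\lambda_i$ by (1). A large $\omega_i$ would therefore give
$$|R(r)[i]|\ge\lambda_i\big(t_*-4ktn^{-1/8}\big)\ge\frac{t_*}{2(n+1)}.$$
We show next that (3) implies $t\ge n^{-8}$. The last bound then exceeds $\rho$, so $B_S$ occurs.

*Spreading.* Assume (3). An uncharged tip adjacent to $A(s)$ has $|e|>s$. Hence there are at most $4+\|e\|_1/s$ defects at level $s$.

Suppose $t<n^{-8}$, so that $\|e\|_1\le5kn^{-8}$. Then $|A(c_0/7)|>100$. Otherwise the restriction $f$ of $g$ to that set would satisfy $\|r-L_\Gamma f\|_\infty\le6c_0/7+\|e\|_\infty<c_0$, and Lemma 2(i) would make the test local. Lemma 3 with $a=100$ now gives more than $\eta n$ nodes with
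$$|g|>(c_0/7)(100/n)^{15/2}>t,$$
a contradiction.

Thus $t\ge n^{-8}$. At levels $s\ge t_*$ there are at most $4+10k^{16}$ defects. Apply Lemma 3 at level $t/2$ with $a=n/k^2$ to get $|A(t_*)|>\eta n$. Each uncharged node of this set has a neighbor where $g$ has the same sign and at least the same magnitude. So there are at least $\eta n/2-O(k)$ large edges, out of at most $2n+1$ base edges.

*Conclusion.* Condition (3) is determined by $\omega_S$, so $\mathbb P(B_S\mid\omega_S)\le(1-\eta/5)^{k-|S|}$. Also $\mathbb P(D_{S,i}\mid\omega_S)\le3/k^2$. Lemma 4 gives $\mathbb P(\mathcal B)\le2(1-\eta/5)^{k-5}=o(n^{-4})$.

#### Case 2: $N_0\le N\le n^{1/4}$

There may now be only a constant number of tips, so each must contribute a polynomially small probability. We resample a neighborhood of each tip, so that the tip averages the potential over many random edges.

*Construction.* A *piece of depth $h$* is a complete binary tree with $2^h$ leaves, together with a tip joined to its root. To attach it, subdivide $2^h$ edges and identify their midpoints with its leaves.

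Put $\ell=\lfloor(\ln n)/100\rfloor$ and $k=N_0$. Let $K=2^h$ be the largest power of two not exceeding $n^\theta$. The absolute constant $\theta>0$ is chosen below, small enough that $h\le\ell$. Tips $1,\dots,k$ get pieces of depth $h$, and the other tips get pieces of depth zero. Attach all pieces at independent uniform edges of a uniform simple cubic graph $H$, whose order is chosen to give $n$ interior nodes in total.

Say that the chosen edges are *separated* if their radius $\ell$ neighborhoods in $H$ are disjoint induced trees with no edges between them. Separation has probability $1-o(1)$. Indeed, $H$ is connected with high probability by (F1). Conditional on this, Lemma 1 bounds its expected number of cycles of length at most $2\ell+2$ by $O(n^{0.08})$. Only $O(n^{1/4})$ edges are chosen, and $4^\ell\le n^{0.02}$.

Separation corresponds exactly to the following property of $G$. Around each tip take the ball of radius $\ell+2$ plus the depth of its piece. These balls are disjoint induced trees with no edges between them. Under $\mathcal G(N,n)$, failure requires a path between two tips, or a path from a tip that closes into a cycle, with at most $4\ell+5$ edges. By Lemma 1 this has probability
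$$O\big(\ell N^2\,45^{4\ell+5}/n\big)=o(1).$$
Given the property, deleting the pieces and suppressing the midpoints recovers $H$ and the chosen edges. Every numbered network with the property arises in the same number of ways. The construction, conditioned on separation and connectedness, is therefore uniform on these networks. This proves the total variation claim.

The same argument applies to each of the $2^k$ graphs $\Gamma_S$, in which we always include the pieces of depth zero. By Lemma 1, they are all sparse with high probability. The good event is that they are sparse, the edges are separated, and $H$ has the gap in (F1). Fix such an $H$ and the pieces of depth zero. If the edges used in $\Gamma_S$ are not separated, or $\Gamma_S$ is not sparse, put $O_S=B_S=\emptyset$. Otherwise write $\Gamma=\Gamma_S$.

*Spectral gap and constants.* Let $\phi$ be a function on $\Gamma$ with energy $\mathcal E$ and mean zero over $V(H)$. Then $\sum_{V(H)}\phi^2\le2\mathcal E/\gamma_0$. Adjacent nodes satisfy $\phi(v)^2\le2\phi(w)^2+2(\phi(v)-\phi(w))^2$. This bounds midpoints in terms of endpoints, and tips in terms of roots. A node with children $v_1,v_2$ satisfies
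$$\phi(v)^2\le\frac34\sum_{j=1}^2\phi(v_j)^2+\frac32\sum_{j=1}^2\big(\phi(v)-\phi(v_j)\big)^2.$$
Summing these bounds gives $\sum_\Gamma\phi^2\le\mathcal E/\gamma$ for an absolute $\gamma\in(0,1)$, independent of $h$ and $k$. Hence $L_\Gamma$ has spectral gap at least $\gamma$.

Put $\varepsilon=(1-\gamma/6)^\ell/\gamma$. Choose $\theta$ so small that $h\le\ell$, $K^{17}\le n$ and $K^{17}\varepsilon\to0$. Then fix $N_0>\max(100,\,5+8/\theta)$.

*Residuals control tip potentials.* If $L_Gg'=r$, then for all tips $i,j$,
$$|g'(i)-g'(j)|\le(n+1)\|R(r)\|_1.\tag{5}$$
To see this, solve $L_G\phi=\delta_i-\delta_j$ with $\phi(j)=0$. The values of $\phi$ lie between zero and the effective resistance, which is at most $n+1$. Then $g'(i)-g'(j)=\langle r,\phi\rangle=\sum_{m\text{ tip}}\phi(m)R(r)[m]$.

*Local tests.* Suppose $r=L_\Gamma f$ with $f$ supported on at most 100 nodes. Put $O_S=\operatorname{supp}f$ and $B_S=\emptyset$. If no $D_{S,i}$ occurs, then $r=L_Gf$. If $f$ vanishes on the tips, Lemma 2(ii) shows that $r$ is true on the good event. Otherwise $|f|\ge c_0$ at some tip, and $f=0$ at another because $N>100$. Then (5) gives $\|R(r)\|_1>\rho$. In both cases $\mathcal B$ fails.

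*The potential and its spreading.* Otherwise, solve $L_\Gamma g=r$ at all nodes, including tips. This is possible because $r$ sums to zero. Let $A_\mu(s)=\{v:|g(v)-\mu|>s\}$. Let $t\ge0$ be least such that $|A_{\mu_0}(t)|\le n/K^2$ for some $\mu_0$. Put
$$O_S=A_{\mu_0}(t),\qquad t_*=t/(2K^{15}).$$

Fix any $\mu$ and $s>0$ with $100\le|A_\mu(s)|\le\eta n$. Summing $L_\Gamma g$ over a component of $\{g>\mu+s\}$ or $\{g<\mu-s\}$ shows that it meets $\operatorname{supp}r$. Thus $A_\mu(s)$ together with its neighbors has at most four components. Tips are at distance more than $2\ell$ from one another, so this set contains at most $4+4|A_\mu(s)|/\ell$ tips. The number of defects of $g-\mu$ is therefore at most
$$8+4|A_\mu(s)|/\ell\le|A_\mu(s)|/10.$$

As in Case 1, Lemma 2(i) gives $|A_\mu(c_0/7)|>100$ for every $\mu$, and Lemma 3 gives $t\ge n^{-8}$. By minimality of $t$, we have $|A_\mu(t/2)|>n/K^2$ for every $\mu$. A second application of Lemma 3 yields
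$$|A_\mu(t_*)|>\eta n\qquad\text{for every }\mu.\tag{6}$$

*Anticoncentration.* For an edge $vw$ of $H$, put $y(vw)=(g(v)+g(w))/2$. At all but $o(n)$ nodes of $\Gamma$, the value of $g$ is the mean of $y$ over three incident edges of $H$. By (6), a uniform edge of $H$ therefore satisfies $|y-\mu|>t_*$ with probability at least $\eta/4$, for every $\mu$.

For $i\in[k]\setminus S$, let $Y_i$ be the sum of $y$ over the $K$ attachment edges of piece $i$. Let $B_S$ be the event that these sums are pairwise within $t_*$. They are independent given $\omega_S$. Conditioning on one of them and applying (F2) to the others gives
$$\mathbb P(B_S\mid\omega_S)\le\beta^{k-|S|-1},\qquad\beta=C'/\sqrt K,$$
with $C'$ absolute. Also $\mathbb P(D_{S,i}\mid\omega_S)\le3/K$.

*Linearization.* Assume that the good event holds and no $D_{S,i}$ occurs. Let $L_Gg'=r$. We claim that for distinct $i,j\in[k]\setminus S$,
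$$\Big|g'(i)-g'(j)-\frac{Y_i-Y_j}{K}\Big|\le4kK\varepsilon t.\tag{7}$$

Let $M$ be the set of edges of $G$ formed by subdividing the attachment edges of the remaining pieces, so $|M|\le2kK$. Write $\|\nabla\phi\|_M=\sum_{vp\in M}|\phi(v)-\phi(p)|$.

First we bound $\|\nabla g'\|_M$. Extend $g$ to $\tilde g$ on $G$ by the value $\mu_0$ on all new nodes. Summing over these attachment edges $vw$, with midpoints $p$, gives
$$L_G(\tilde g-g')=\sum_{vw}\Big((g(w)-\mu_0)(\delta_v-\delta_p)+(g(v)-\mu_0)(\delta_w-\delta_p)\Big).$$
Every coefficient has magnitude at most $t$. The energy $\mathcal E$ of $\tilde g-g'$ is therefore at most $t\|\nabla(\tilde g-g')\|_M$. Cauchy–Schwarz gives $\|\nabla(\tilde g-g')\|_M^2\le|M|\mathcal E$, so $\|\nabla(\tilde g-g')\|_M\le t|M|$. Since $\|\nabla\tilde g\|_M\le t|M|$, we obtain
$$\|\nabla g'\|_M\le4kKt.\tag{8}$$

Next let $\sigma_m$ be the uniform probability vector on the $2K$ endpoints of the attachment edges of piece $m$. On $\Gamma$, define
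$$\psi=\frac16\sum_{s\ge0}\Big(I-\frac{L_\Gamma}6\Big)^s(\sigma_i-\sigma_j),\qquad\text{so that}\quad L_\Gamma\psi=\sigma_i-\sigma_j.$$
The terms with $s\ge\ell$ contribute at most $\varepsilon$ at any node, by the spectral gap. By separation, each term with $s<\ell$ has the same value at all endpoints belonging to one remaining piece. Hence for each $m\in[k]\setminus S$ there is a number $z_m$ with $|\psi-z_m|\le\varepsilon$ at its endpoints.

Put $s_i=1$, $s_j=-1$, and $s_m=0$ for the other remaining pieces. Extend $\psi$ to piece $m$ as follows. Give its midpoints the value $z_m+s_m/(2K)$. Moving toward its tip, add $s_mq/K$ across each edge that has $q$ midpoints below it. Direct calculation gives
$$L_G\psi=\delta_i-\delta_j+\sum_{m}\sum_{vw\in\omega_m}\Big((\psi(w)-z_m)(\delta_v-\delta_p)+(\psi(v)-z_m)(\delta_w-\delta_p)\Big).$$
Pair this identity with $g'$. Since $r$ is supported on $\Gamma$, the left side equals
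$$\langle\psi,r\rangle=\langle\sigma_i-\sigma_j,g\rangle=(Y_i-Y_j)/K.$$
The double sum contributes at most $\varepsilon\|\nabla g'\|_M$ in magnitude. With (8), this proves (7).

*Conclusion.* If $\mathcal B$ occurs and no $D_{S,i}$ occurs, then (5) and (7) give
$$|Y_i-Y_j|\le K(n+1)\rho+4kK^2\varepsilon t\le t_*.$$
The last inequality uses $t\ge n^{-8}$, $K^{17}\le n$ and $K^{17}\varepsilon\to0$. Thus $B_S$ occurs. Lemma 4 yields
$$\mathbb P(\mathcal B)\le2\big(C'/\sqrt K\big)^{N_0-5}=O\big(n^{-\theta(N_0-5)/2}\big)=o(n^{-4}).$$
This proves the margin in both cases. Identification and decoding follow from Section 3.1. ∎

### Proof for Corollary 1

Let $z\in[0,1]^N$ be the tip values. The scalar feature of $v$ is $\langle z,x_v\rangle$. Condition on a network with margin $n^{-10}$. Each false residual has a coordinate of magnitude at least $n^{-10}/N\ge n^{-11}/2$. Conditioning on the other coordinates of $z$ gives
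$$\mathbb P\big(|\langle z,R(r)\rangle|\le n^{-16}\big)\le4n^{-5}.$$
A union bound over $O(n^4)$ tests shows that the scalar features have margin $n^{-16}$ with high probability. Algorithm 1 then tolerates errors of $n^{-16}/12$ in all values.

By Lemma 1, each isomorphism class has probability at most $n!\,(45/n)^{\lfloor5n/4\rfloor}=n^{-n/4+o(n)}$. A decoder that reads $b$ bits can return at most $2^b$ classes, which gives the lower bound. ∎

## B Related Works

The closest result is the identifiability theorem for trees in Zhang (2023). Our proof of Theorem 1 uses that paper's idea of locating the neighbor of a tip by maximizing a coordinate. Removing boundary edges one at a time is also the method of Curtis et al. (1998) for planar resistor networks. Forcey & Scalzo (2020) study resistance distances on phylogenetic networks. Those two works use measurements at the boundary, whereas our data are unlabeled values in the interior.

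Bollobás (1982) distinguishes the vertices of random regular graphs by their distance sequences, and Li et al. (2020) prove related guarantees for distance encodings in graph neural networks. These results concern telling nodes apart. Theorem 2 recovers the edges from the features alone, using a bounded number of reference nodes.

Lemma 1 is a switching argument in the style of McKay (1981). Resampling the boundary of a large ball is a technique of Bauerschmidt et al. (2019). Combining quantitative unique continuation, here Lemma 3, with anticoncentration follows the strategy of Bourgain & Kenig (2005) and Ding & Smart (2020) for random Schrödinger operators.
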